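# Finite Time Bounds and Exact Convergence Rates for the Exploration/Selection Algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Exploration/Selection (ES) algorithm minimizes a function with $m$ particles, each of which explores with probability $p_t$ at step $t$ and otherwise copies the best particle. Destrempes, Angers, and Mignotte bounded its error in finite time for $p_t=t^{-1/\tau}$ and an everywhere positive exploration kernel. We prove a finite time bound for every schedule and every measurable space. It assumes only that the kernel descends a finite scale of levels within $d$ moves, with probability bounded below. We then consider a finite space, an irreducible kernel, a one-to-one objective, and $m>d$, where $d$ is the largest distance from a nonoptimal point to the set of better points. For $p_t=t^{-1/\tau}$ with $\tau>d$, the error probability is equivalent to $Ct^{-\gamma/\tau}$. We compute $\gamma$ and $C$ for all small tolerances, and for all tolerances if the kernel is positive. Convergence can fail when $m\le d$. If the kernel can also return to each point in two moves, we find the optimal convergence exponent over nonincreasing schedules bounded by $1/2$, up to an additive term that stays bounded as $m$ grows.**

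***Index Terms*—Cooling schedule, Exploration/Selection algorithm, finite time bounds, generalized simulated annealing, optimal convergence exponent, population size.**

## I. Introduction

Bayesian estimation of hidden Markov random fields leads to global minimization problems on very large spaces. The Exploration/Selection/Estimation procedure [1], [2] solves them with the ES algorithm of François [3], [4], using an approximate Gibbs sampler as exploration kernel. This paper is concerned with the speed of that algorithm.

Let $e_t(\varepsilon)$ be the probability that the best of the $m$ particles at time $t$ misses the minimal value by at least $\varepsilon$. For a finite space, an everywhere positive kernel, and $p_t=t^{-1/\tau}$, Destrempes, Angers, and Mignotte [1, Th. 2] proved that

$$e_{t+1}(\varepsilon)\le p_t^m(1-P_\varepsilon)^m\,(1-e_t(\varepsilon))+(1-P_\varepsilon p_t)^m\,e_t(\varepsilon).\tag{1}$$

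Here $P_\varepsilon$ is the probability of coming within $\varepsilon$ of the minimum in one move from the worst starting point. For $\tau>1$, this gives the order $t^{-(m-1)/\tau}$. For a local kernel, however, $P_\varepsilon$ vanishes, and so the kernel is modified in [1]. Even for a positive kernel, $P_\varepsilon$ can be exponentially small on an easy problem.

Local kernels have been studied through the large deviation theory of Freidlin and Wentzell [5]. For annealing algorithms, Hajek [6] found the convergence criterion, and Chiang and Chow [7] obtained power law equivalents of the state probabilities in continuous time. Catoni [8] and Trouvé [9] expressed the optimal convergence exponent in terms of a cycle decomposition. Cot and Catoni [10] reached that exponent with piecewise constant schedules. Evaluating these constants for a given algorithm is a separate problem; see [11] for a recent instance. For the ES algorithm, the decomposition takes place on the space of all populations.

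Cerf [12], [13] showed that genetic algorithms have a critical population size, and that their transition costs grow linearly with large populations. The work closest to ours is [4]. It treats uniform exploration on a graph, with the current best point excluded. It describes the critical height for large enough populations and gives geometric bounds on the optimal exponent. The constant $d$ below comes from [3], [4].

We study the version of the algorithm given in [1], and obtain the following results.

1) The positivity hypothesis is replaced by a local descent condition, and the schedule is arbitrary (Theorem 1). The constants are explicit and do not involve the size of the space. The resulting exponent can exceed that of (1).
2) On a finite space with an irreducible kernel and no ties, Hajek's form of criterion holds as soon as $m>d$, and this threshold is sharp (Theorem 2).
3) In the same setting, with $p_t=t^{-1/\tau}$ and $\tau>d$, we obtain an asymptotic equivalent of $e_t(\varepsilon)$ (Theorem 3). For small $\varepsilon$, or a positive kernel, its exponent and constant come from a shortest path problem on the search space itself.
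4) Under an additional return condition, the optimal exponent over nonincreasing schedules bounded by $1/2$ is $\kappa m+O(1)$, with $\kappa$ explicit (Theorem 4).

To our knowledge, the formulas in 3) and the value of $\kappa$ are new. The proof of 1) combines fitness levels [14], used for nonelitist algorithms in [15], with exponential drift functions [16]. All proofs are self-contained.

Section II defines the algorithm and the geometric quantities. Section III states the results, and Section IV gives examples. The proofs are in the Appendices.

## II. The Algorithm and Its Landscape

### A. Algorithm Considered

Let $A$ be a measurable space, $f$ a measurable real function on $A$ with finite infimum $f_*$, and $a$ a Markov kernel on $A$. A population is a vector of $m\ge2$ points of $A$, called particles. We write $\vec x=(x,\dots,x)$. The *leader* $Y_t$ is the position of the best particle at time $t$, with the least index breaking ties. A schedule is a sequence $p_t\in[0,1]$, $t\ge1$. The algorithm is given in Table I, and

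$$e_t(\varepsilon)=P\{f(Y_t)\ge f_*+\varepsilon\}.$$

TABLE I
STEP $t$ OF THE ES ALGORITHM, APPLIED INDEPENDENTLY TO EACH PARTICLE

| Operator | Probability | Position at time $t+1$ of a particle at $x$ |
|---|---|---|
| Exploration | $p_t$ | drawn from $a(x,\cdot)$ |
| Selection | $1-p_t$ | $Y_t$ |

A step is *full* if all particles explore, and *idle* if none does. Only a full step can increase $f(Y_t)$. An idle step gathers all the particles at the leader.

### B. Levels and Rungs

A *level function* is a measurable map $\ell:A\to\{0,\dots,L\}$, $L\ge1$, such that $f(x)\le f(y)$ implies $\ell(x)\le\ell(y)$. Our hypothesis is that, for some integer $d\ge1$ and some $\delta>0$, the Markov chain with kernel $a$ satisfies

$$P_x\{\text{the chain visits }\{\ell<\ell(x)\}\text{ within }d\text{ moves}\}\ge\delta\quad\text{whenever }\ell(x)\ge1.\tag{2}$$

We group the levels into *rungs*, in such a way that one move climbs at most one rung. Precisely, $k(x)=g(\ell(x))$, where $g$ is a nondecreasing integer-valued function with $g(0)=0$ and $g(L)=K\ge1$, and

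$$a(x,\{k\le k(x)+1\})=1\quad\text{for all }x.$$

The choice $k=\min(\ell,1)$ is always allowed. Finally, set $\theta=\sup_x a(x,\{\ell\ge1\})\le1$.

### C. Finite Search Spaces

By the *finite case* we mean that $A$ is finite, $a$ is irreducible, and $f$ is not constant. A point $z$ is a *successor* of $x$ if $a(x,z)>0$. A path $\omega=(x_0,\dots,x_n)$ moves from each point to a successor, and we set $a(\omega)=\prod_i a(x_{i-1},x_i)$. Let $\operatorname{dist}$ be the directed path distance and $D$ its maximum.

The *depth* of a nonoptimal point $x$, and the associated probability, are

$$d(x)=\min\{\operatorname{dist}(x,y):f(y)<f(x)\},\qquad \lambda(x)=a^{d(x)}(x,\{f<f(x)\}).$$

In the finite case, we take $d=\max_x d(x)$ and $\delta=\min_x\lambda(x)$, and we let $\ell(x)$ be the number of values of $f$ below $f(x)$. Then (2) holds, and $d\le D$.

Set $H_0=f_*$, and let $H_{j+1}$ be the maximum of $f$ over the points of $\{f\le H_j\}$ and their successors. By irreducibility, $H_j$ increases strictly until it reaches $\max f$. We use the rungs $k(x)=\min\{j:f(x)\le H_j\}$. For $0<\varepsilon\le\max f-f_*$, we define

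$$k_\varepsilon=\min\{j:H_j\ge f_*+\varepsilon\},\qquad \kappa=\min_{f(x)>f_*}\frac{k(x)}{d(x)}.$$

Thus $f(x)\ge f_*+\varepsilon$ implies $k(x)\ge k_\varepsilon$, and $1/d\le\kappa\le1$. We have $k_\varepsilon=1$ for all small $\varepsilon$. For a positive kernel, $d=1$ and $k_\varepsilon=1$ for all $\varepsilon$.

Two of the lower bounds on the error use the return condition

$$a^2(x,x)>0\quad\text{for all }x\in A.\tag{3}$$

It holds if the successor relation is symmetric. It also holds if $a(x,x)>0$ for all $x$, as for a Gibbs sampler.

### D. Auxiliary Graph

Consider the finite case with $f$ one-to-one. Let $x_*$ be the minimizer, and adopt the convention $d(x_*)=d$. Between distinct points $x$ and $y$ we define two kinds of arcs, each with a cost $c$ and a weight $w$. Both kinds may be present.

*1) Descent Arcs:* A *descent path* is a path from $x$ to $y$ whose points, except the last, all satisfy $f>f(y)$. If there is one, we draw a descent arc from $x$ to $y$. Its cost is the least length of a descent path. Its weight is $m\sum_\omega a(\omega)$, summed over the descent paths of that length.

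*2) Escape Arcs:* Let $n=\operatorname{dist}(x,y)$ and $h=a(x,\{f\ge f(y)\})$. If $n\le d(x)$ and $h>0$, we draw an escape arc from $x$ to $y$. Its cost is $m-1+n$, and its weight is

$$w=\begin{cases}h^m-(h-a(x,y))^m,&n=1,\\[2pt] m\,h^{m-1}\sum_\omega a(\omega)I(\omega),&n\ge2.\end{cases}\tag{4}$$

The sum is over the shortest paths $\omega=(x_0,\dots,x_n)$ from $x$ to $y$. The integer $I(\omega)$ counts the indices $i\in\{1,\dots,n\}$ such that $f(x_j)\ge f(y)$ for all $j\ge i$.

*3) Routes:* A *route* is a sequence of arcs $x_*=y_0\to y_1\to\dots\to y_r$, $r\ge1$, that does not return to $x_*$. If the arcs have costs $c_i$ and weights $w_i$, the *order* and the *coefficient* of the route are, respectively,

$$\sum_{i=1}^r\big(c_i-d(y_i)\big)\qquad\text{and}\qquad\prod_{i=1}^r\frac{w_i}{m\lambda(y_i)}.\tag{5}$$

## III. Convergence of the Algorithm

### A. Finite Time Bounds

Fix a time $s\ge1$, and set $t_n=s+n(d+1)$ and

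$$\sigma_n=1-\big(1-\delta(1-p_{t_n})\,p_{t_n+1}\cdots p_{t_n+d}\big)^m,\qquad \rho_n=\sum_{u=t_n}^{t_n+d}(\theta p_u)^m.$$

*Theorem 1:* Assume (2). For any schedule, any population at time $s$, and all $n\ge0$, the following hold.

(a) We have
$$E[\ell(Y_{t_{n+1}})]\le\Big(1-\frac{\sigma_n}{L}\Big)E[\ell(Y_{t_n})]+L\rho_n.$$

(b) Let $1\ge\eta_0\ge\eta_1\ge\dots>0$ be a sequence with $4L\rho_i\le\eta_i\sigma_i$ for all $i$. Define
$$b_0=L\eta_0^{-K},\qquad b_{i+1}=\Big(\frac{\eta_i}{\eta_{i+1}}\Big)^K\Big[\Big(1-\frac{\sigma_i}{2L}\Big)b_i+\frac{\sigma_i}{2}\Big].$$
Then $P\{k(Y_{t_n})\ge j\}\le b_n\eta_n^{\,j}$ for all $j\ge1$.

These recursions yield the following rates.

*Corollary 1:* Assume (2) and $m>d$, and let $j\ge1$.

(a) If $p_t$ is nonincreasing, $p_t\to0$, and $\sum_tp_t^d=\infty$, then $P\{\ell(Y_t)\ge1\}\to0$.

(b) If $p_t=t^{-1/\tau}$ with $\tau>d$, then
$$\limsup_{t\to\infty}\,t^{j(m-d)/\tau}P\{k(Y_t)\ge j\}\le LB^j,\qquad B=\frac{4L(d+1)\theta^m}{m\delta}.$$

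(c) If $p_t=\min\{1,(c/t)^{1/d}\}$ with $c\ge4LK/\delta$, then $P\{k(Y_t)\ge j\}=O(t^{-j(m-d)/d})$.

Both results are proved in Appendix I. The setting of [1] corresponds to $\ell=1_{\{f\ge f_*+\varepsilon\}}$, $L=K=d=1$, $\delta=P_\varepsilon$, and $\theta=1-P_\varepsilon$. Part (b) then recovers the rate given by (1), up to a numerical factor, and part (c) gives the faster rate $t^{-(m-1)}$. Finer levels can give much more, as Section IV shows.

### B. Convergence Criterion

*Theorem 2:* Consider the finite case with $f$ one-to-one. Let the schedule be nonincreasing, with $0<p_t<1$ for large $t$, and let the initial population be arbitrary.

(a) If $m>d$, then $P\{Y_t=x_*\}\to1$ if and only if $p_t\to0$ and $\sum_tp_t^d=\infty$.

(b) For each $d\ge2$, there is such a problem, with maximal depth $d$, on which this convergence fails for all $2\le m\le d$ and all such schedules.

The proof is in Appendix II. For large populations, a criterion of this kind goes back to [4]. Theorem 2 shows that $d+1$ particles suffice for every irreducible kernel, and that $d$ particles need not. In particular, for $m>d$, the schedule $t^{-1/\tau}$ succeeds exactly when $\tau\ge d$.

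### C. Exact Rate of Convergence

*Theorem 3:* Consider the finite case with $f$ one-to-one and $m>d$. Let $p_t=t^{-1/\tau}$ with $\tau>d$, and let $0<\varepsilon\le\max f-f_*$. Then

$$e_t(\varepsilon)\sim C_\varepsilon\,t^{-\gamma_\varepsilon/\tau}\qquad(t\to\infty),$$

where the integer $\gamma_\varepsilon$ and the constant $C_\varepsilon>0$ depend neither on $\tau$ nor on the initial population. Moreover:

(a) If $k_\varepsilon=1$, then $\gamma_\varepsilon$ is the least order of a route ending in $\{f\ge f_*+\varepsilon\}$. The constant $C_\varepsilon$ is the sum of the coefficients of the finitely many such routes of that order.

(b) For every $\varepsilon$, we have $\gamma_\varepsilon\ge k_\varepsilon(m-d)$. If (3) holds, then also $\gamma_\varepsilon\le k_\varepsilon(m+2D)$.

The proof is in Appendix III. Part (a) covers the probability of missing the minimizer, for every irreducible kernel. It also covers every $\varepsilon$ for a positive kernel, where $\gamma_\varepsilon=m-1$. The graph involved has $|A|$ vertices, whereas the algorithm has $|A|^m$ states. Part (b) shows that, under (3), the exponent in Corollary 1(b) has the correct growth in $m$ on every such problem.

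### D. Optimal Convergence Exponent

Given a horizon $T$, we define a *staircase schedule* in the spirit of [10]. Let $N=\lfloor T/m^2\rfloor$. Divide the last $(m-1)mN$ steps before time $T$ into phases of $mN$ steps, labeled $r=m-1,\dots,1$ in chronological order. In phase $r$, use

$$p_t=q_r=\big(T^{-1}\log^2T\big)^{1/r},$$

and use $q_{m-1}$ before the first phase. This schedule depends only on $m$ and $T$.

*Theorem 4:* Consider the finite case with $m>d$.

(a) For the staircase schedule and any initial population,
$$P\{f(Y_T)>f_*\}=O\Big(\big(T^{-1}\log^2T\big)^{\kappa(m-d)}\Big).$$

(b) Suppose also that $f$ is one-to-one and (3) holds. There is $c>0$ such that, for every $T$ and every nonincreasing schedule with values in $[0,1/2]$, some initial population gives
$$P\{f(Y_T)>f_*\}\ge c\,T^{-\kappa(m+2D)}.$$

The proof is in Appendix IV. Under the hypotheses of (b), the optimal worst-case exponent over these schedules lies between $\kappa(m-d)$ and $\kappa(m+2D)$. Its ratio to $m$ therefore tends to $\kappa$.

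## IV. Examples

*1) A Positive Kernel:* Let $A=\{0,1\}^L$, $L\ge2$, and let $f=\ell$ count the ones. The kernel flips each bit independently with probability $1/L$. Take $\varepsilon=1$, and the values $m=6$, $\tau=3$ used in [1]. Here $P_\varepsilon=L^{-L}$, so the bound obtained by iterating (1) from the value $1$ is at least $1-6tL^{-L}$.

On the other hand, (2) holds with $d=1$ and $\delta=1/(3L)$. Let $t\ge16$ and $s=t-2\lfloor t/4\rfloor$. Between times $s$ and $t$, we have $\sigma_n\ge t^{-1/3}/(6L)$ and $\rho_n\le8t^{-2}$. Theorem 1(a) gives

$$e_t(1)\le L\exp\Big(-\frac{\lfloor t/4\rfloor\,t^{-1/3}}{6L^2}\Big)+48L^3t^{-5/3}.$$

The number of steps needed to certify a fixed confidence drops from at least order $L^L$ to $O(L^3\log^{3/2}L)$.

*2) A Trap:* Take the simple random walk on the path $\{0,\dots,d\}$, $d\ge2$, with $f(0)<f(d)<f(d-1)<\dots<f(1)$. The only route of least order is $0\to1\to\dots\to d$, made of one escape arc followed by descent arcs. For $m>d$ and $\tau>d$, Theorem 3 gives

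$$P\{Y_t\ne0\}\sim\frac{2^{d-2}}{m}\,t^{-(m-d)/\tau}.$$

*3) A Funnel:* Take the simple random walk on $\{0,\dots,2d\}$, $d\ge2$, with $f(i)=i$ for $i<2d$ and $f(2d)=d+1/2$. Let $m>d$ and $\tau>d$. The point $2d$ has depth $d$ and rung $d+1$, and the other nonoptimal points have depth $1$. Hence $\kappa=1$, whereas $\kappa=1/d$ in the previous example. The two problems have the same maximal depth, but their optimal exponents differ by a factor tending to $d$ as $m$ grows.

Also, $e_t(j)=O(t^{-j(m-d)/\tau})$ for integers $1\le j\le d+1$. If the kernel is made positive as in [1, Table IX], the exact order becomes $t^{-(m-1)/\tau}$. That modification therefore slows the decay of $e_t(j)$ when $j\ge2$ and $m$ is large.

## V. Conclusion

Finite time bounds for the ES algorithm do not require a positive kernel. A local descent condition suffices, and local moves can even improve the exponent. Theorem 1, Corollary 1, and Theorem 4(a) allow ties, which occur in the energy function of [1]. The remaining results assume a one-to-one objective.

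We have not computed $\gamma_\varepsilon$ exactly when $k_\varepsilon\ge2$, nor the bounded term in the optimal exponent. Exact rates in the presence of ties, or at $\tau=d$, are also left open.

## Appendix I

This appendix proves Theorem 1 and Corollary 1. For $0<\eta\le1$, define

$$\Phi_\eta(x)=\sum_{i=1}^{\ell(x)}\eta^{-g(i)}.$$

Then $\Phi_1=\ell$, and

$$\eta^{-k(x)}\le\Phi_\eta(x)\le L\eta^{-k(x)}\quad\text{if }\ell(x)\ge1.\tag{6}$$

*Lemma 1:* Consider a block of consecutive steps, started from a given population with leader $x$ and ending with leader $Y$. Let $\rho\ge\sum_u(\theta p_u)^m$, the sum being over the block. Let $S$ be the event that some particle reaches a level below $\ell(x)$ during the block. Let $\sigma\in[0,1]$, and suppose that $\ell(x)=0$ or $P(S)\ge\sigma$. Then

$$E[\ell(Y)]\le(1-\sigma/L)\,\ell(x)+L\rho.\tag{7}$$

If moreover $4L\rho\le\eta\sigma$, then

$$E[\Phi_\eta(Y)]\le\Big(1-\frac{\sigma}{2L}\Big)\Phi_\eta(x)+\frac\sigma2.\tag{8}$$

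*Proof:* Call a step *bad* if it is full and no particle lands at level $0$. Let $M$ be the number of bad steps in the block. Given the past, step $u$ is bad with probability at most $(\theta p_u)^m$.

Only a bad step can raise the level of the leader. No step raises its rung by more than one, because the leading particle either stays in place or makes one move. We claim that

$$\Phi_\eta(Y)\le\Phi_\eta(x)+\eta^{-k(x)}\big(L\eta^{-M}1_{\{M\ge1\}}-1_S\big).\tag{9}$$

If $M=0$, the level never increases, and on $S$ the last term of $\Phi_\eta(x)$ is lost. If $M\ge1$, the terms of $\Phi_\eta(Y)$ with $i<\ell(x)$ add up to at most $\Phi_\eta(x)-\eta^{-k(x)}1_S$. There are at most $L$ other terms, each at most $\eta^{-k(x)-M}$. This proves (9).

Taking $\eta=1$ and using $P\{M\ge1\}\le\rho$ gives (7). Under the additional hypothesis, $\rho/\eta\le1/4$, so that

$$E[\eta^{-M}1_{\{M\ge1\}}]\le E[(1+\eta^{-1})^M]-1\le e^{\rho/\eta}-1\le\frac{2\rho}{\eta}\le\frac{\sigma}{2L}.$$

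If $\ell(x)=0$, then (9) gives $E[\Phi_\eta(Y)]\le\sigma/2$. Otherwise it gives $E[\Phi_\eta(Y)]\le\Phi_\eta(x)-\eta^{-k(x)}\sigma/2$, and (8) follows from (6). ■

*Proof (of Theorem 1):* Consider the block from $t_n$ to $t_{n+1}$, with initial leader $x$ and $\ell(x)\ge1$. Give each particle an independent trajectory of the kernel $a$ started at $x$. A particle that selects at step $t_n$ follows this trajectory for as long as it keeps exploring.

For each particle, consider the event that it selects at step $t_n$, explores at the next $d$ steps, and visits $\{\ell<\ell(x)\}$ along the way. These $m$ events are independent. By (2), their union has probability at least $\sigma_n$. Thus Lemma 1 applies, and (7) gives (a).

Since $\Phi_{\eta_0}\le b_0$ and $\Phi_{\eta_{n+1}}\le(\eta_n/\eta_{n+1})^K\Phi_{\eta_n}$, induction with (8) gives $E[\Phi_{\eta_n}(Y_{t_n})]\le b_n$. Markov's inequality and (6) give (b). ■

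*Proof (of Corollary 1):* We use the following standard fact. If $x_n\ge0$ and $x_{n+1}\le(1-v_n)x_n+v_nc_n$, with $v_n\in[0,1]$ for large $n$ and $\sum v_n=\infty$, then $\limsup x_n\le\limsup c_n$. It suffices to argue along the times $t_n$, since $d+1$ consecutive values of $s$ cover all large times.

(a) For large $n$, monotonicity gives $\sigma_n\ge\delta p_{t_{n+1}}^d/2$ and $\rho_{n+1}\le(d+1)p_{t_{n+1}}^m$. Hence $\sum\sigma_n=\infty$ and $\rho_{n+1}=o(\sigma_n)$. By Theorem 1(a), the sequence $x_n=E[\ell(Y_{t_n})]+L\rho_n$ satisfies

$$x_{n+1}\le(1-\sigma_n/L)x_n+\sigma_n\rho_n+L\rho_{n+1}.$$

The last two terms are $o(\sigma_n)$, so $x_n\to0$.

(b), (c) Here $\sigma_n\sim m\delta p_{t_n}^d$ and $4L\rho_n/\sigma_n=(B+o(1))p_{t_n}^{m-d}$. Fix $B'>B$. For large $s$, Theorem 1(b) applies with $\eta_n=B'p_{t_n}^{m-d}$. Put $v_n=\sigma_n/(2L)$ and $1+u_n=(\eta_n/\eta_{n+1})^K$. Then

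$$b_{n+1}\le\big(1-(v_n-u_n)\big)b_n+(1+u_n)v_nL.$$

We have $\sum v_n=\infty$ and $u_n/v_n\to\xi$. In case (b), $\xi=0$. In case (c),

$$\xi=\frac{2LK(m-d)(d+1)}{d\,m\,\delta\,c}<1.$$

Therefore $\limsup b_n\le L/(1-\xi)$. This proves (c), and (b) follows by letting $B'$ decrease to $B$. ■

## Appendix II

This appendix establishes two lemmas on trajectories and proves Theorem 2. We are in the finite case, with $f$ one-to-one. Note that any $\vec y$ can be reached from any population, by an idle step followed by full steps along a path.

*Lemma 2:* Let the schedule be nonincreasing, and let the population at time $s$ be $\vec y$, with $y\ne x_*$. The probability that the leader changes by time $t$ is at most

$$\sum_{u=s}^{t-1}\big(m\,p_u^{d(y)}+p_u^m\big).$$

*Proof:* At the first change, either the step is full, or a particle lands on a point better than $y$. That particle was at $y$ after its last selection, or at time $s$ if it has not selected since. It has therefore explored at $d(y)$ consecutive steps. For a given particle, such a run starts at step $u$ with probability at most $p_u^{d(y)}$. A union bound finishes the proof. ■

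*Lemma 3:* Assume (3), and let $y\ne x_*$. There are $n_0$ and $c>0$ with the following property. For any $q>0$, any $n_0$ consecutive steps with $q\le p_u\le1/2$ take any population to $\vec y$ with probability at least $c\,q^{k(y)(m+2D)}$.

*Proof:* Write $k=k(y)$, and note that $1\le k\le D$. It suffices to find, from each population, a trajectory to $\vec y$ with at most $k(m+2D)$ explorations. Indeed, these trajectories can be padded to a common length with idle steps. Each selection has probability at least $1/2$, and each prescribed exploration has probability at least a constant times $q$.

If $m\le k$, take an idle step and move all particles together to $y$. This uses at most $mD\le kD$ explorations.

Now let $m>k$. For $0\le j<k$, choose $y_j$ with $f(y_j)\le H_j$ and a successor $z_j$ of $y_j$ with $f(z_j)=H_{j+1}$. Put $y_k=y$. Then $y_0=x_*$. For $1\le j<k$, we have $f(y_j)>H_{j-1}$, since otherwise $f(z_j)\le H_j$. Consequently,

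$$f(y_0)<f(y_1)<\dots<f(y_k),\qquad f(y_j)\le f(z_{j-1})\quad(1\le j\le k).$$

Let $\Pi_j$ be the population in which particle $i$ is at $y_i$ for $j\le i\le k$, and all other particles are at $z_{j-1}$. Its leader is $y_j$. The trajectory has four stages.

1) Take an idle step, send one particle to $x_*$, and take another idle step. This reaches $\vec x_*$ with at most $D$ explorations.
2) Send each particle $i\le k$ to $y_i$ along a shortest path, timed so that all arrive at the same step. The other particles select until that step, so the leader stays at $x_*$, and they move to $z_0$ in that step. This reaches $\Pi_1$ with at most $m+k(D-1)$ explorations.
3) From $\Pi_j$, $j<k$, let particles $j+1,\dots,k$ follow closed paths of length two, which exist by (3). Meanwhile the others select $y_j$ and then move to $z_j$. This reaches $\Pi_{j+1}$ with $m+k-j$ explorations.
4) From $\Pi_k$, an idle step gives $\vec y$.

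The total is at most $km+kD+D+k(k-1)/2\le k(m+2D)$. ■

*Proof (of Theorem 2):* (a) Sufficiency is Corollary 1(a).

Suppose that $p_t$ does not tend to $0$. An idle step followed by a full step can move the leader from $x_*$ to a different point. Hence $P\{Y_{t+2}\ne x_*\}\ge cP\{Y_t=x_*\}$ for some $c>0$ and all large $t$, and convergence fails. This argument does not use $m>d$.

Suppose that $\sum p_t^d<\infty$. Choose $y\ne x_*$ of depth $d$. For every large $s$, the population at time $s$ is $\vec y$ with positive probability. If $(m+1)\sum_{u\ge s}p_u^d\le1/2$, Lemma 2 shows that the leader then stays at $y$ forever with probability at least $1/2$.

(b) Take $A=\{0,\dots,d\}$ and $f(i)=i$, and let the kernel send $i$ to $i+1$ modulo $d+1$. The maximal depth is $d(1)=d$. Let $m\le d$, and suppose that $P\{Y_t=0\}\to1$. As above, $p_t\to0$.

For $u<t$, let $F_u$ be the event that $Y_{u-1}=0$, step $u-1$ is idle, step $u$ is full, and $Y_v=1$ for $u<v\le t$. These events are disjoint. The first three conditions produce the population $\vec1$ at time $u+1$, and they have probability at least $p_u^m/2$ for large $u$.

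Let $s$ be large, and suppose that $\Sigma=\sum_{u=s}^{t-1}p_u^m\le1/(2m+2)$. Since $p_u^d\le p_u^m$, Lemma 2 gives $P(F_u)\ge p_u^m/4$ for $s\le u<t$. Thus $P\{Y_t=1\}\ge\Sigma/4$.

We can let $t\to\infty$ along such pairs $(s,t)$ with $\Sigma$ bounded away from $0$. If $\sum p_u^m$ converges, fix a large $s$. If it diverges, let $s\to\infty$ and take $t$ maximal. In both cases we reach a contradiction. ■

## Appendix III

This appendix proves Theorem 3. We first compare the algorithm with its equilibrium at a constant exploration probability, and then expand that equilibrium.

### A. Comparison With Equilibrium

For $0<p<1$, let $Q_p$ be the transition matrix on $A^m$. Every $\vec y$ is accessible from every population. Hence $Q_p$ has a unique invariant law $\pi_p$, whose support is independent of $p$ and contains every $\vec y$. Let $\nu_p$ be the law of the leader under $\pi_p$.

The entries of $Q_p$ are polynomials in $p$, so those of $\pi_p$ are rational functions. Each nonzero entry is an integer power of $p$ times a function that is analytic and positive near $0$. We may therefore define $\gamma_\varepsilon$ and $C_\varepsilon>0$ by

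$$\nu_p\{f\ge f_*+\varepsilon\}\sim C_\varepsilon p^{\gamma_\varepsilon}\qquad(p\to0).\tag{10}$$

The same description shows that, for some constant $C$ and all large $u$,

$$e^{-C/u}\pi_{p_{u+1}}\le\pi_{p_u}\le e^{C/u}\pi_{p_{u+1}}\quad\text{entrywise}.\tag{11}$$

Fix $\zeta\in(d/\tau,1)$, and let $s=t-\lceil t^\zeta\rceil$. Start an auxiliary copy of the algorithm at time $s$ with law $\pi_{p_s}$. By invariance, (11), and induction, its law at time $t$ lies entrywise between $e^{-C(t-s)/s}\pi_{p_t}$ and $e^{C(t-s)/s}\pi_{p_t}$. Both factors tend to $1$.

For blocks within $[t/2,t]$, $\sigma_n$ is at least a constant times $t^{-d/\tau}$, and $\rho_n=O(t^{-m/\tau})$. By Theorem 1(a), for large $t$, a number $O(t^{d/\tau})$ of steps brings $E[\ell(Y)]$ below $1/4$ from any population. The next step is idle with probability tending to $1$. Thus any population is taken to $\vec x_*$ with probability at least $1/2$ in a fixed number $O(t^{d/\tau})$ of steps.

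Each such stretch of steps contracts total variation distance by a factor $1/2$. At time $t$, the laws of the algorithm and of its copy therefore differ by at most $\exp(-c\,t^{\zeta-d/\tau})$, for some $c>0$. This is negligible compared with any power of $t$. By (10), $e_t(\varepsilon)\sim C_\varepsilon t^{-\gamma_\varepsilon/\tau}$.

Corollary 1(b) now gives $\gamma_\varepsilon\ge k_\varepsilon(m-d)$. Under (3), apply Lemma 3 to the point $y$ with $f(y)=H_{k_\varepsilon}$, whose rung is $k_\varepsilon$. It gives $\pi_p(\vec y)\ge c\,p^{k_\varepsilon(m+2D)}$ for $p\le1/2$. This proves part (b).

### B. Excursions

Keep $p$ constant. An *excursion* from $x$ to $y$ starts at $\vec x$, stops just after the first idle step, and ends at $\vec y$. It is specified by the particles that explore at each step and the successors on which they land. Its *cost* is the number of explorations, and its *weight* is the product of their $a$-probabilities. It is *calm* if it has no full step.

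There are finitely many excursions of each cost. A cost of at least $c$ requires $c$ explorations in the first $c$ steps, which has probability $O(p^c)$. So any nonempty family of excursions from $x$ has probability equivalent to $wp^c$ as $p\to0$. Here $c$ is the least cost in the family, and $w$ is the total weight of its members of that cost. We call $(c,w)$ the *leading pair* of the family.

The *lineage* of an excursion is found by tracing the final leader backward. Across an exploration we keep the same particle, and across a selection we pass to the leading particle. The explorations met in this way form a path from $x$ to $y$, with at most one exploration per step. If there is one at every nonidle step, a single particle makes them all.

*Lemma 4:* Let $x\ne y$.

(a) A calm excursion from $x$ to $y$ exists if and only if there is a descent arc from $x$ to $y$. The leading pair of these excursions is the cost and weight of the arc.

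(b) A noncalm excursion from $x$ to $y$ of cost at most $m-1+d(x)$ exists if and only if there is an escape arc from $x$ to $y$. In that case, the leading pair of the noncalm excursions is the cost and weight of the arc.

*Proof:* (a) In a calm excursion, the value of the leader never increases, so all particles stay in $\{f\ge f(y)\}$. The lineage, stopped at its first visit to $y$, is thus a descent path. Hence the arc exists, and the cost of the excursion is at least that of the arc.

If equality holds, every exploration belongs to the lineage. One particle then follows a shortest descent path while the others select. Conversely, each choice of such a path and of one of the $m$ particles gives a calm excursion to $y$.

(b) Take a noncalm excursion of cost $c\le m-1+d(x)$. Outside its first full step, there are at most $d(x)-1<m$ explorations. This has three consequences.

- There is no other full step.
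- No point better than $x$ is reached before the full step, so the leader is $x$ until then.
- Some particle explores only in the full step, and so moves from $x$ to a successor $z$ of $x$.

After the full step, the value of the leader does not increase. Hence $f(z)\ge f(y)$, and $h=a(x,\{f\ge f(y)\})>0$.

The lineage has at least $n=\operatorname{dist}(x,y)$ explorations, and at most one of them is in the full step. Thus $c\ge m-1+n$. In particular $n\le d(x)$, and the escape arc exists.

If $c=m-1+n$, the lineage contains one exploration of the full step and all $n-1$ other explorations. So one particle follows a shortest path $(x_0,\dots,x_n)$ from $x$ to $y$. The other particles explore only once, all at the same step $i\in\{1,\dots,n\}$.

Conversely, suppose that the arc exists, and consider any excursion from $x$ of this form. Since $n\le d(x)$, the leader is $x$ until step $i$. The other $m-1$ particles therefore explore from $x$. The endpoint is the best of their landing points and of $x_i,\dots,x_n$. It equals $y$ exactly when all these points satisfy $f\ge f(y)$, which is possible with $i=n$.

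For $n\ge2$, the excursion determines the distinguished particle. Summing over that particle, the path, the index $i$, and the landing points gives the second line of (4). For $n=1$, the total weight is the probability that the best of $m$ independent draws from $a(x,\cdot)$ is $y$. This is the first line of (4). ■

### C. Expansion of the Equilibrium

Let $R(x,y)$ be the probability that an excursion from $x$ ends at $y$. Write $Q_p=Q'+Q''$, separating idle and nonidle steps. Invariance gives $\pi_p=\pi_pQ'\sum_{n\ge0}(Q'')^n$. The measure $\pi_pQ'$ is carried by the populations $\vec y$, with masses $(1-p)^m\nu_p(y)$. Multiplying the identity by $Q'$ on the right gives $\nu_pR=\nu_p$.

Let $x\ne x_*$. Noncalm excursions cost at least $m>d(x)$. Every descent path from $x$ has length at least $d(x)$, and every path of length $d(x)$ to a better point is a descent path. By Lemma 4(a),

$$1-R(x,x)\sim m\lambda(x)\,p^{d(x)}.\tag{12}$$

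On $A\setminus\{x_*\}$, define

$$\mu(x)=\nu_p(x)(1-R(x,x)),\qquad J(x,y)=\frac{R(x,y)}{1-R(x,x)}1_{\{x\ne y\}}.$$

The invariance of $\nu_p$ reads $\mu=\nu_p(x_*)R(x_*,\cdot)+\mu J$, where $R(x_*,y)=O(p^m)$ for $y\ne x_*$. The matrix $J$ is substochastic, and $J(x,y)=O(p^{m-d})=O(p)$ when $f(y)>f(x)$. Since $f$ cannot decrease $|A|$ times in a row, $J^{|A|}=O(p)$. For small $p$, we obtain

$$\mu=\nu_p(x_*)\,R(x_*,\cdot)\sum_{n\ge0}J^n,$$

and the terms with $n\ge d|A|$ contribute $O(p^{m+d})$. By (12), it follows that $\nu_p(x_*)\to1$ and, for $y\ne x_*$,

$$\frac{\nu_p(y)}{\nu_p(x_*)}=\sum_{r=1}^{d|A|}\ \sum_{y_0,\dots,y_r}\ \prod_{i=1}^r\frac{R(y_{i-1},y_i)}{1-R(y_i,y_i)}+O(p^m).\tag{13}$$

The inner sum is over sequences with $y_0=x_*$, $y_r=y$, and $y_i\notin\{x_*,y_{i-1}\}$ for $i\ge1$.

Split each numerator into its calm and noncalm parts, and expand. Each nonzero product is equivalent to a positive constant times a power of $p$. By (12), the exponent and the constant are given by (5), where $(c_i,w_i)$ are the leading pairs of the chosen parts. Since $d(x_*)=d$, the exponent equals

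$$d-d(y_r)+\sum_{i=1}^r\big(c_i-d(y_{i-1})\big).\tag{14}$$

Here $d-d(y_r)$ and all the summands are nonnegative. If the exponent is at most $m-1$, then $c_i\le m-1+d(y_{i-1})$ for every $i$. By Lemma 4, the product then corresponds to a route, with the same order and coefficient. Conversely, every route with at most $d|A|$ arcs gives one of these products.

Finally, let $k_\varepsilon=1$. Then $x_*$ has a successor $y$ with $f(y)\ge f_*+\varepsilon$. The escape arc to $y$ is a route of order $m-d(y)\le m-1$. So the remainder in (13), and all products with exponent at least $m$, are negligible in $\nu_p\{f\ge f_*+\varepsilon\}$.

Every circuit of arcs contains an escape arc, which contributes at least $m-d>0$ to (14). Routes of least order therefore repeat no vertex. They are finite in number, and all of them occur in (13). Summing (13) over $\{f\ge f_*+\varepsilon\}$ and comparing with (10) proves part (a). ■

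## Appendix IV

*Proof (of Theorem 4):* (a) Only the phases $r\le d$ are used. Cut each of them into $N$ blocks of $m$ steps. Define

$$j_r=\min\{k(x):f(x)>f_*,\ d(x)\ge r\},\qquad \eta_r=\frac{4Lm}{\delta}\,q_r^{m-r},$$

with $j_{d+1}=\infty$. Then $j_1=1$ and $j_r\ge\kappa r$. Take $T$ large enough that every $\eta_r\le1$.

Consider a block with constant exploration probability $q\le q_r$, whose initial leader $x$ is optimal or has depth at most $r$. In the second case, the leading particle reaches a better point with probability at least $\delta q^r$. Lemma 1 applies with $\sigma=\delta q^r$, $\rho=mq^m$, and $\eta=\eta_r$. It gives

$$E[\Phi_{\eta_r}(Y)]\le\Big(1-\frac{\delta q^r}{2L}\Big)\Phi_{\eta_r}(x)+\frac{\delta q^r}{2}.\tag{15}$$

For $1\le r\le d$, let $G_r$ be the event that every block of phase $r$ starts with a leader of rung less than $j_{r+1}$. Such a leader is optimal or has depth at most $r$. The event $G_d$ is certain. Put $G_0=\{f(Y_T)=f_*\}$.

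Let $Z_r$ be the leader at the end of phase $r$. Iterate (15) with $q=q_r$, discarding a trajectory as soon as it violates $G_r$. For large $T$, this gives

$$E[\Phi_{\eta_r}(Z_r)1_{G_r}]\le L+L\eta_r^{-K}\exp\Big(-\frac{N\delta q_r^r}{2L}\Big)\le2L,\tag{16}$$

because $Nq_r^r$ is of order $\log^2T$ and $\eta_r^{-K}$ grows at most polynomially. For $r=1$, (6) and (16) yield $P(G_1\setminus G_0)\le2L\eta_1$.

For $r\ge2$, follow the same function $\Phi_{\eta_r}$ through phase $r-1$. Stop at the beginning of the first block whose leader has rung at least $j_r$, or at the end of the phase if there is none. Until then, (15) applies with $q=q_{r-1}$. The total expected increase is at most

$$Nq_{r-1}^r\le q_{r-1}\log^2T\to0.$$

By (16), the stopped value, multiplied by $1_{G_r}$, has expectation at most $3L$ for large $T$. On $G_r\setminus G_{r-1}$, this value is at least $\eta_r^{-j_r}$. Hence

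$$P\{f(Y_T)>f_*\}\le\sum_{r=1}^dP(G_r\setminus G_{r-1})\le3L\sum_{r=1}^d\eta_r^{\,j_r}.$$

Since $j_r(m-r)/r\ge\kappa(m-d)$, part (a) follows.

(b) Choose $y\ne x_*$ with $k(y)/d(y)=\kappa$, and set $q=(2(m+1)T)^{-1/d(y)}$. Let $s$ be the number of steps $u<T$ with $p_u\ge q$. By monotonicity, these are the first $s$ steps. Let $n_0$ be as in Lemma 3.

If $s\ge n_0$, apply that lemma to steps $s-n_0+1,\dots,s$. If $s<n_0$, start from $\vec y$ and require the first $s$ steps to be idle, which has probability at least $2^{-mn_0}$. In both cases, the population at time $s+1$ is $\vec y$ with probability at least $c'q^{k(y)(m+2D)}$. The constant $c'>0$ depends neither on $T$ nor on the schedule.

By Lemma 2, the leader then stays at $y$ until time $T$ with probability at least $1-(m+1)Tq^{d(y)}=1/2$. Since $q^{k(y)}=(2(m+1)T)^{-\kappa}$, part (b) follows. ■
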